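\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{times,microtype,xcolor}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof That Learning Query Encoders Can Be Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector retrieval system can fail even when its document index is flawless, because the
query encoder still has to be learned. \citet{wikum26} made this precise with a retrieval
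task over $P$ keywords in which a small ReLU network attains perfect recall, yet a learner
needs $2^{\Omega(P)}$ statistical queries to improve noticeably on random guessing. Their
proof selects a family of binary matrices with pairwise full-rank differences and applies
Bessel's inequality to the associated likelihood ratios.

We give a shorter proof that needs neither step. We take the hidden matrix to be uniformly
random and use one fact about it: for any two distinct queries, resampling a suitable column
randomizes the label of one and leaves the label of the other unchanged. The argument also
raises the lower bound from $2^{P/3-O(\log P)}$ to $2^{P-O(\log P)}$, which is optimal up
to polynomial factors.
\end{abstract}

\section{Introduction}

Dense retrieval systems embed a corpus of $n$ documents once. They then answer each query by
encoding it as a vector and returning the $k$ documents that score highest against it
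\citep{karpukhin20}. Such a system can go wrong in two places:
\begin{itemize}
\item the \textbf{document geometry} may admit no vector that retrieves the right
documents; or
\item suitable vectors may exist, but the \textbf{query encoder} that produces them may be
infeasible to learn.
\end{itemize}

\citet{wikum26} proved that the second failure can occur without the first. In their task,
a hidden binary matrix $A$, called the \emph{intent}, sends a query $q\in\FF_2^P$ to a
document code $Aq$, and the relevant documents are those with nearby codes. Their main
theorem (Theorem~4.2 there) shows that beating the chance recall $k/n$ takes exponentially
many statistical queries. Its proof has four parts: a probabilistic construction of intents
with pairwise full-rank differences, an orthogonality calculation followed by Bessel's
inequality, a variance estimate for recall, and an adversarial oracle.

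Our first contribution is a proof that keeps the oracle and replaces the other three parts
with one short calculation (Lemma~\ref{lem:gap}). The original proof compares \emph{two
intents on a random query}. Distinct intents can be strongly correlated, for instance when
they differ in only one row, so a well-separated subfamily has to be found first. We compare
\emph{two queries under a random intent}. Any two distinct queries are already separated by
some keyword, so there is nothing to construct.

Our second contribution is the stronger bound that the same lines give. It is
$2^{P-O(\log P)}$ in place of $2^{P/3-O(\log P)}$, it does not depend on $n$ or $k$, and it
extends to non-uniform query distributions. The complete proof is in
Section~\ref{sec:hardness}.

\subsection{Related work}

\noindent\textbf{Limits of vector retrieval.} \citet{weller26} study how embedding dimension
restricts the answer sets that an index can return. The separation between geometry and
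learnability considered here is due to \citet{wikum26}. We use their task unchanged, along
with their null distribution, their oracle, and their idea of treating recall as one more
statistical query.

\head{SQ lower bounds.} \citet{kearns93} introduced the statistical query (SQ) model and
proved that parities are hard in it. The usual method exhibits many nearly orthogonal
targets and lets the oracle give target-independent answers for as long as it can
\citep{blum94,szorenyi09,feldman13}. This is the route of \citet{wikum26}. Second moments
over a random target are also well established \citep{shalev17}, as is their connection to
the collision probability of the inputs \citep{abbe18}.

The closest argument to ours is in Appendix~C of \citet{chen22}, who credit its formulation
to Bogdanov; see also \citet{bogdanov17}. They bound the variance of a statistical query
when the labels of most pairs of inputs are jointly uniform, and deduce that a target is
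hard to distinguish from the mixture of all targets. Lemma~\ref{lem:gap} is a variant of
their variance bound. To reach the retrieval theorem from their result, one would still have
to verify joint uniformity outside a set of exceptional pairs, correct the baseline for the
query $q=0$ (whose label is never random), and turn a learner into a distinguisher. We avoid
these steps by centering at uniformly random labels, bounding recall directly, and asking
only that \emph{one} of the two labels be uniform given the other. This holds for every pair
of distinct queries, by the one-column argument familiar from universal hashing
\citep{carter79}.

\section{Preliminaries}

\noindent\textbf{Information retrieval.} Each query $q$ has a set $G(q)$ of $k$ \emph{gold
documents} in a corpus of size $n$. A \emph{retrieval rule} is any map $R$ from queries to
sets of exactly $k$ documents, and its \emph{recall} is
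\[
  \E_q\bigl[\,|R(q)\cap G(q)|/k\,\bigr].
\]
A query encoder $E$ gives the rule that returns the $k$ documents whose embeddings have the
largest inner product with $E(q)$. The lower bound applies to all rules, whether or not they
come from an encoder.

\head{The SQ learning model.} The learner sees the distribution $D$ of training pairs
$(q,G(q))$ only through approximate expectations.

\begin{definition}
A \emph{statistical query} is a function $\varphi(q,G)$ with values in $[-1,1]$. A
$\STAT_D(\tau)$ \emph{oracle} answers each such $\varphi$ with a number within $\tau$ of
$\E_D[\varphi]$.
\end{definition}

A learner may be randomized, adaptive and computationally unbounded, and its guarantee must
hold against every $\STAT_D(\tau)$ oracle. If its budget is $T$, we may assume that it makes
exactly $T$ statistical queries and outputs a rule whatever answers it receives. Indeed, we
can pad short runs with dummy queries, and finish the run arbitrarily after answers that no
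valid oracle would give.

\section{Computational Barriers from a Random Intent}

We first recall the task of \citet{wikum26} and the reason it is geometrically easy. We then
prove that it is hard to learn.

\subsection{Retrieval construction}

\noindent\textbf{Query model.} A query $q$ is uniform in $\FF_2^P$, where $q_j=1$ means
that keyword $j$ is present.

\head{Document corpus.} The documents are the $n=2^d$ codes $w\in\FF_2^d$, with
$d=\Theta(\log P)$. Document $w$ is embedded as $h(w)=((-1)^{w_1},\dots,(-1)^{w_d})$. For a
fixed integer $0\le\rho<d$, let $B(y)$ be the Hamming ball of radius $\rho$ around
$y\in\FF_2^d$. All these balls have the same size $k$.

\head{Training distribution.} An intent is a matrix $A\in\FF_2^{d\times P}$. The
\emph{label} $Aq$ is the xor of the columns of $A$ indexed by the keywords of $q$, and the
gold set of $q$ is $B(Aq)$. Let $D_A$ be the distribution of $(q,B(Aq))$.

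\subsection{Perfect geometric realizability}

The next lemma and its proof are those of \citet{wikum26}. It is included for completeness
and plays no role in the lower bound.

\begin{lemma}\label{lem:realize}
For each intent $A$, the encoder $q\mapsto h(Aq)$ has recall $1$ and is computed by a ReLU
network with one hidden layer of width $dP$.
\end{lemma}

\begin{proof}
The score $\langle h(Aq),h(w)\rangle$ is $d$ minus twice the Hamming distance from $Aq$ to
$w$, so the top $k$ documents form $B(Aq)$. Coordinate $i$ of $h(Aq)$ is $(-1)^t$ for the
real sum $t=\sum_jA_{ij}q_j\in\{0,\dots,P\}$. By linear interpolation, any function on
$\{0,\dots,P\}$ is a constant plus a linear combination of the $P$ units $\max(t-\ell,0)$,
$0\le\ell<P$.
\end{proof}

\subsection{SQ-hardness}\label{sec:hardness}

We prove Theorem~4.2 of \citet{wikum26} with an explicit family and an explicit exponent.
Say that a learner \emph{succeeds} if it outputs a rule with recall at least
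$k/n+\varepsilon$.

\begin{theorem}\label{thm:main}
Let $\mathcal A=\FF_2^{d\times P}$. Let $\tau$ and $\varepsilon$ be inverse-polynomial in
$P$, and let $\delta>0$ be a constant. An SQ learner with tolerance $\tau$ that succeeds
with probability at least $\delta$ on each intent in $\mathcal A$ must make at least
$2^{P-O(\log P)}=2^{\Omega(P)}$ statistical queries.
\end{theorem}

\noindent\textbf{SQ lower bound.} From now on, $A$ is uniform in $\mathcal A$, so its
columns are independent and uniform in $\FF_2^d$. We bound even those learners that succeed
only on average over $A$.

\begin{lemma}\label{lem:barrier}
Let $\tau,\varepsilon>0$. If a learner makes $T$ statistical queries at tolerance $\tau$ and
succeeds with probability at least $\delta$ over $A$ and its own randomness, then
\begin{equation}\label{eq:bound}
  \delta\;\le\;\frac{4}{2^P}\Bigl(\frac{T}{\tau^2}+\frac1{\varepsilon^2}\Bigr).
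\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A guarantee for each intent also holds for a random one. Hence \eqref{eq:bound} gives
$T\ge\tau^2(\delta\,2^{P-2}-\varepsilon^{-2})=2^{P-O(\log P)}$.
\end{proof}

It remains to prove Lemma~\ref{lem:barrier}. We show that a statistical query can usually be
answered without looking at $A$, and then apply this to everything the learner asks and to
the recall of its output. Let $y\in\FF_2^d$ be uniform and independent of $q$. Define the
\emph{null value} and the \emph{gap} of $\varphi$ by
\[
  \bar\varphi:=\E_{q,y}[\varphi(q,B(y))],
  \qquad
  \Delta_A(\varphi):=\E_q[\varphi(q,B(Aq))]-\bar\varphi .
\]

\begin{lemma}\label{lem:gap}
Every statistical query $\varphi$ satisfies $\E_A[\Delta_A(\varphi)^2]\le4/2^P$.
\end{lemma}

\begin{proof}
Put $X_q:=\varphi(q,B(Aq))-\E_y[\varphi(q,B(y))]\in[-2,2]$, so that
$\Delta_A(\varphi)=\E_q[X_q]$. Two distinct queries $q,q'$ differ in some keyword $j$, say
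$q_j=1$ and $q'_j=0$. Condition on all columns of $A$ except the $j$th. Then $Aq'$ is fixed
and $Aq$ is uniform, so $X_{q'}$ is constant and $X_q$ has mean zero. Thus
$\E_A[X_qX_{q'}]=0$ whenever $q\ne q'$. Drawing $q$ and $q'$ independently, we get
\[
  \E_A[\Delta_A(\varphi)^2]
  =\E_{q,q'}\,\E_A[X_qX_{q'}]
  \le 4\Pr[q=q']
  =4/2^P.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Use the $\STAT_{D_A}(\tau)$ oracle that answers $\bar\varphi$ when
$|\Delta_A(\varphi)|\le\tau$ and answers exactly otherwise. It suffices to bound the success
probability for each fixed value of the learner's random seed.

Given the seed, let $\varphi_1,\dots,\varphi_T$ and $R$ be the statistical queries and the
rule that the learner produces when every answer is the null value. None of them depends on
$A$. Let $\psi(q,G):=|R(q)\cap G|/k$. Each document $w$ has
$\Pr_y[w\in B(y)]=\Pr_y[y\in B(w)]=k/n$, so $\bar\psi=k/n$, and the recall of $R$ under $A$
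is $k/n+\Delta_A(\psi)$. Now set
\[
  Z:=\sum_{t=1}^T\frac{\Delta_A(\varphi_t)^2}{\tau^2}
     +\frac{\Delta_A(\psi)^2}{\varepsilon^2}.
\]
If $Z<1$, then the oracle answers $\varphi_1,\dots,\varphi_T$ in turn with their null
values, the learner outputs $R$, and its recall is below $k/n+\varepsilon$. So the learner
succeeds with probability at most $\Pr_A[Z\ge1]\le\E_A[Z]$. By Lemma~\ref{lem:gap}, this is
at most the right side of \eqref{eq:bound}.
\end{proof}

\section{Conclusion}

The hardness of learning query encoders in this task needs no carefully chosen family of
intents. A uniformly random intent is already hard, because each keyword contributes its own
independent column to the label. Appendix~\ref{app:limits} states what the proof does not
cover. Appendix~\ref{app:more} shows that the exponent is optimal and extends the bound to
other query distributions.

\subsection*{AI use statement}
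This paper, including its proofs, was written by Claude, an AI model made by Anthropic.

\begin{thebibliography}{99}

\bibitem[Abbe and Sandon(2018)]{abbe18}
Emmanuel Abbe and Colin Sandon.
Provable limitations of deep learning. arXiv:1812.06369, 2018.

\bibitem[Blum et~al.(1994)]{blum94}
Avrim Blum, Merrick Furst, Jeffrey Jackson, Michael Kearns, Yishay Mansour, and Steven
Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier
analysis. In \emph{STOC}, pages 253--262, 1994.

\bibitem[Bogdanov and Rosen(2017)]{bogdanov17}
Andrej Bogdanov and Alon Rosen.
Pseudorandom functions: Three decades later. ECCC Report TR17-113, 2017.

\bibitem[Carter and Wegman(1979)]{carter79}
J.~Lawrence Carter and Mark~N. Wegman.
Universal classes of hash functions.
\emph{Journal of Computer and System Sciences}, 18(2):143--154, 1979.

\bibitem[Chen et~al.(2022)]{chen22}
Sitan Chen, Aravind Gollakota, Adam~R. Klivans, and Raghu Meka.
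Hardness of noise-free learning for two-hidden-layer neural networks.
In \emph{NeurIPS}, 2022. arXiv:2202.05258.

\bibitem[Feldman et~al.(2013)]{feldman13}
Vitaly Feldman, Elena Grigorescu, Lev Reyzin, Santosh Vempala, and Ying Xiao.
Statistical algorithms and a lower bound for detecting planted cliques.
In \emph{STOC}, pages 655--664, 2013.

\bibitem[Karpukhin et~al.(2020)]{karpukhin20}
Vladimir Karpukhin, Barlas O\u{g}uz, Sewon Min, Patrick Lewis, Ledell Wu, Sergey Edunov,
Danqi Chen, and Wen-tau Yih. Dense passage retrieval for open-domain question answering.
In \emph{EMNLP}, pages 6769--6781, 2020.

\bibitem[Kearns(1993)]{kearns93}
Michael Kearns.
Efficient noise-tolerant learning from statistical queries.
In \emph{STOC}, pages 392--401, 1993.

\bibitem[Shalev-Shwartz et~al.(2017)]{shalev17}
Shai Shalev-Shwartz, Ohad Shamir, and Shaked Shammah.
Failures of gradient-based deep learning. In \emph{ICML}, 2017.

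\bibitem[Sz\"or\'enyi(2009)]{szorenyi09}
Bal\'azs Sz\"or\'enyi.
Characterizing statistical query learning: Simplified notions and proofs.
In \emph{ALT}, 2009.

\bibitem[Weller et~al.(2026)]{weller26}
Orion Weller, Michael Boratko, Iftekhar Naim, and Jinhyuk Lee.
On the theoretical limitations of embedding-based retrieval.
In \emph{ICLR}, 2026. arXiv:2508.21038.

\bibitem[Wikum et~al.(2026)]{wikum26}
Anders Wikum, Nina Mishra, Amin Saberi, and Tal Wagner.
Learning query encoders can be hard even when vector retrieval is geometrically easy.
arXiv:2610.02749, 2026.

\end{thebibliography}

\appendix

\section{Limitations}\label{app:limits}

Like the original theorem, ours concerns only SQ learners. As \citet{wikum26} note, Gaussian
elimination recovers $A$ efficiently from individual samples. Their intermediate Lemma~4.4
also applies to any prescribed family in which each two intents agree on a $1/n$ fraction of
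queries. We neither use nor reprove that lemma, since the main theorem asks only that some
hard family exist.

\section{Additional Proofs}\label{app:more}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{A matching upper bound}

The next lemma shows that, for $\tau<1/2$, no family of intents can improve on
Theorem~\ref{thm:main} by more than a polynomial factor.

\begin{lemma}
At any tolerance $\tau<1/2$, a learner can recover every intent $A$, and so attain recall
$1$, with $d\,2^P$ statistical queries.
\end{lemma}

\begin{proof}
In coordinate $i$, exactly $\sum_{j\le\rho}\binom{d-1}{j}$ members of $B(y)$ agree with $y$,
and $\sum_{j<\rho}\binom{d-1}{j}$ disagree. Since $\rho<d$, the first count is larger. So
the majority value $m_i(G)$ of coordinate $i$ over the gold set $G=B(Aq)$ equals $(Aq)_i$.
For each $i\le d$ and $a\in\FF_2^P$, ask the statistical query $(-1)^{m_i(G)+a\cdot q}$. Its
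expectation is $1$ if $a$ is row $i$ of $A$ and $0$ otherwise, and tolerance below $1/2$
separates the two cases.
\end{proof}

\subsection{Other query distributions}

The proofs of Lemmas~\ref{lem:barrier} and~\ref{lem:gap} use the uniformity of $q$ only to
evaluate $\Pr[q=q']$. For any fixed query distribution on $\FF_2^P$ with collision
probability $\kappa=\Pr[q=q']$, they therefore give
\[
  T\;\ge\;\tau^2\Bigl(\frac{\delta}{4\kappa}-\frac1{\varepsilon^2}\Bigr).
\]
For example, if a query is a uniformly random set of $s\le P/2$ keywords, then
$1/\kappa=\binom Ps$. With $\tau,\varepsilon,\delta$ as in Theorem~\ref{thm:main}, the bound
is superpolynomial whenever $s\to\infty$, however slowly.

\end{document}
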